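\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Ew}{\mathrm{E}^{\tau}_{\bf w}}
\newcommand{\ET}{\mathrm{E}^{(T)}}
\newcommand{\Nw}{\mathcal{N}^{{\bf w},\tau}_1}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Generalization Bounds at the Optimal Scale\\
for Representative Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the uniform deviation between the target risk and a weighted empirical
risk formed from several sources and one target. Zhang, Zhang, Fan and Ye
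bounded it by an integral probability metric plus a term involving the uniform
entropy number. Under the same assumptions we replace the entropy term by
$\int_0^\infty\min\{1,C\kappa(\fat(t))\}\,dt$. Here $\fat(t)$ is the
fat-shattering dimension at gap $t$, $\kappa$ is an explicit function of the
weights and sample sizes, and $C$ is universal. Thus the scales below any
$\gamma$ contribute at most $\gamma$, with the best possible coefficient one,
and the scales above $\gamma$ contribute an integral with no logarithmic factor.
To our knowledge these two features have not been obtained together before, even
for i.i.d.\ samples. For every prescribed bound on the shattering dimensions we
construct a class that attains the leading terms exactly and the remainder up to
a universal factor, for all weights and sample sizes. We deduce the threshold of
asymptotic convergence and the optimal rates at which it is approached. The proof
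chains one-sided approximations that reveal little information about the
Rademacher signs, and it uses no covering numbers.
\end{abstract}

\section{Introduction}

A generalization bound controls the difference between empirical and expected
risks uniformly over a function class. Its derivation usually combines a
deviation inequality, a symmetrization inequality and an estimate of the
complexity of the class. For real-valued classes the last ingredient depends on
a scale, since a class may be simple at a coarse resolution and arbitrarily rich
at a fine one \cite{ABCH,KS}. The quality of a bound then depends both on the
scale at which it inspects the class and on how it grows with the complexity
found there.

In domain adaptation the training data need not follow the test distribution
\cite{BD}. Zhang, Zhang, Fan and Ye \cite{ZZFY} studied \emph{representative
domain adaptation}, in which $N_T$ target observations receive total weight
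$\tau$ and the $N_k$ observations from the $k$-th source receive total weight
$(1-\tau)w_k$. Put
\begin{equation}\label{eq:V}
V:=\frac{\tau^2}{N_T}+\sum_{k=1}^K\frac{(1-\tau)^2w_k^2}{N_k},
\qquad N:=N_T+\sum_{k=1}^KN_k .
\end{equation}
Their main result \cite[Theorem 5.1]{ZZFY} concerns a class $\F$ with range
$[a,b]$. It states that, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:old}
\sup_{f\in\F}\big|\Ew f-\ET f\big|
\le(1-\tau)\sum_{k=1}^Kw_kD_\F(S_k,T)+\xi',
\end{equation}
where $D_\F$ is the integral probability metric and $\xi'$ is tied to $\epsilon$
and to the uniform entropy number by
\begin{equation}\label{eq:xi}
(\xi')^2=32(b-a)^2V\big(\ln\Nw(\F,\xi'/8,2N)+\ln(8/\epsilon)\big).
\end{equation}

The term $\xi'$ is wasteful in three ways. It inspects the class at a scale
finer than the accuracy it certifies. It charges the whole range $b-a$ for the
complexity at that one scale. It also sees the weights through $V$, which
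overstates the influence of a small, heavily weighted sample. For i.i.d.\ data
the first two losses have been addressed separately. Chaining gives bounds
without superfluous logarithms but loses a constant factor in the scale
\cite{CEP,RV}, while the bounds at the optimal scale carry logarithmic factors
\cite{AMMSW}. This paper removes all three losses at once.

\subsection{Overview of Main Results}

Let $S_{\bf w}$ be the ${\bf w}$-mixture of the sources. A special case of
Theorem \ref{thm:main} says that, with probability at least $1-\epsilon$, for
every $\gamma\ge0$,
\begin{align}\label{eq:simple}
\sup_{f\in\F}\big|\Ew f-\ET f\big|
\le{}&(1-\tau)D_\F(S_{\bf w},T)+\gamma
+C\sqrt V\int_\gamma^\infty\sqrt{\fat(t)}\,dt\nonumber\\
&+(b-a)\sqrt{\frac{V\ln(2/\epsilon)}2}.
\end{align}
The same $\gamma$ is both the additive term and the lower limit of the integral,
and nothing is assumed about the class below that scale. The full theorem
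replaces $\sqrt{Vx}$ by a function $\kappa(x)\le\sqrt{Vx}$ that captures the
dependence on the weights at every scale.

Theorem \ref{thm:entropy} shows that the new bound implies \eqref{eq:old} up to
a universal factor in $\xi'$; it can be smaller by an unbounded factor. Theorem
\ref{thm:lower} shows that the coefficients of the first two terms of
\eqref{eq:simple} are exact, and that the integral, written with $\kappa$, has
the right order for every dimension profile and all weights. Theorems
\ref{thm:conv} and \ref{thm:rate} give the asymptotic consequences. Our constant
$C$ is explicit but large. The gain is in the leading coefficient and in the
order of the remainder, not in numerical values at moderate sample sizes.

The main step is an inequality for weighted Rademacher averages (Theorem
\ref{thm:rad}). Above the scale $\gamma$, the shattering dimension yields
approximations whose error is controlled in only one direction, and chaining
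needs both. We show that the object being approximated can be truncated so that
its correlation with the signs does not decrease and the error becomes small in
both directions.

\subsection{Organization of the Paper}

Sections \ref{sec:setup}--\ref{sec:complexity} fix the setting, the distance
between domains and the complexity measures. Section \ref{sec:bounds} states the
upper and lower bounds, and Section \ref{sec:asym} draws their asymptotic
consequences. Section \ref{sec:prior} discusses earlier work and Section
\ref{sec:concl} concludes. Appendix \ref{app:ineq} states the three inequalities
behind the upper bound, and Appendix \ref{app:proofs} contains the proofs.

\section{Problem Setup}\label{sec:setup}

The target $T$ and the sources $S_1,\dots,S_K$ are probability distributions on
a measurable space $\mathcal Z$. We observe $N_T$ points ${\bf z}^{(T)}_j$ with
law $T$ and $N_k$ points ${\bf z}^{(k)}_j$ with law $S_k$, all independent. The
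class $\F$ consists of measurable functions $\mathcal Z\to[a,b]$, typically the
losses of a family of predictors. We take $\F$ countable, only to avoid questions
of measurability.

Fix $\tau\in[0,1)$ and ${\bf w}\in[0,1]^K$ with $\sum_kw_k=1$. The target risk
is $\ET f:=\int f\,dT$, and the weighted empirical risk is
\[
\Ew f:=\frac{\tau}{N_T}\sum_{j=1}^{N_T}f({\bf z}^{(T)}_j)
+\sum_{k=1}^K\frac{(1-\tau)w_k}{N_k}\sum_{j=1}^{N_k}f({\bf z}^{(k)}_j)
=\sum_{i=1}^np_if({\bf z}_i).
\]
In the last expression ${\bf z}_1,\dots,{\bf z}_n$ are the observations with
positive weight and $p_1,\dots,p_n$ are their weights. Hence $n\le N$,
$\sum_ip_i=1$ and $\sum_ip_i^2=V$. We study
\[
G_+:=\sup_{f\in\F}\big(\Ew f-\ET f\big),\qquad
G_-:=\sup_{f\in\F}\big(\ET f-\Ew f\big),\qquad G:=\max\{G_+,G_-\}.
\]
So $G$ is the left-hand side of \eqref{eq:old}. We call the weights
\emph{proportional} if every observation has weight $1/N$. Proportional weights
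and identical domains give the classical i.i.d.\ setting.

\section{Integral Probability Metric}\label{sec:ipm}

\begin{definition}[see \cite{Muller}]
For distributions $S$ and $T$ on $\mathcal Z$, let
$D_\F(S,T):=\sup_{f\in\F}|\int f\,dS-\int f\,dT|$.
\end{definition}

With $S_{\bf w}:=\sum_kw_kS_k$, the mean of $\Ew f$ is
$\tau\ET f+(1-\tau)\int f\,dS_{\bf w}$. The largest bias over the class is
therefore
\begin{equation}\label{eq:Delta}
\Delta:=(1-\tau)D_\F(S_{\bf w},T)\le(1-\tau)\sum_{k=1}^Kw_kD_\F(S_k,T).
\end{equation}
Jensen's inequality gives $\E G\ge\Delta$, so this term cannot be avoided. The
use of the mixture in place of the average distance is known \cite{MMRSW}. Our
contribution concerns what must be added to $\Delta$.

\section{Uniform Entropy Number, Fat-Shattering Dimension and Weight Profile}
\label{sec:complexity}

\subsection{Uniform Entropy Number}

Points ${\bf z}_i,{\bf z}'_i\in\mathcal Z$ $(1\le i\le n)$ define the seminorm
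$\sum_i\frac{p_i}2(|f({\bf z}_i)|+|f({\bf z}'_i)|)$. As in \cite{ZZFY},
$\Nw(\F,\delta,2N)$ is the supremum, over all such points, of the least number of
balls of radius $\delta$ needed to cover $\F$. Its logarithm is the uniform
entropy number. We need it only for comparison with \eqref{eq:old}.

\subsection{Fat-Shattering Dimension}

\begin{definition}[see \cite{KS}]\label{def:fat}
Let $t\ge0$. Points $x_1,\dots,x_d$ are $t$-shattered by $\F$ if there are
$r_1,\dots,r_d\in\R$ such that for each $s\in\{\pm1\}^d$ some $f_s\in\F$
satisfies
\[
s_j\big(f_s(x_j)-r_j\big)>t/2\qquad(1\le j\le d).
\]
The supremum of such $d$ is denoted by $\fat_\F(t)$, or simply $\fat(t)$.
\end{definition}

Here $t$ is the full gap between high and low values; many authors use the
margin $t/2$ as the parameter. Shattered points are necessarily distinct. The
function $\fat$ is nonincreasing and vanishes for $t\ge b-a$. For a
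$\{0,1\}$-valued class it equals the VC dimension on $[0,1)$.

\subsection{Weight Profile}

\begin{definition}
For $x\in[0,\infty]$, the weight profile is
\[
\kappa(x):=\max\Big\{\sum_{i=1}^np_i\alpha_i:\
\alpha\in[0,1]^n,\ \sum_{i=1}^n\alpha_i^2\le x\Big\}.
\]
\end{definition}

This is the $(\ell_1,\ell_2)$ interpolation functional of $p$ at $\sqrt x$, which
Montgomery-Smith \cite{MS} used to describe the tails of a single Rademacher sum.
Lemma \ref{lem:kappa} gives a formula for it. The Cauchy--Schwarz inequality
yields
\begin{equation}\label{eq:kappa}
\kappa(x)\le\min\{1,\sqrt{Vx}\},\qquad
\kappa(x)\le\tau+(1-\tau)\Big(x\sum_{k=1}^K\frac{w_k^2}{N_k}\Big)^{1/2}.
\end{equation}
A constant vector $\alpha$ shows that $\kappa(x)\ge\min\{1,\sqrt{x/N}\}$, and
proportional weights give equality.

\section{Generalization Bounds for Representative Domain Adaptation}
\label{sec:bounds}

\subsection{Generalization Bound at the Optimal Scale}

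\begin{theorem}\label{thm:main}
Let $\F$ have range $[a,b]$, let $C=5\cdot10^5$, and put
\[
\I(\F):=\int_0^{b-a}\min\big\{1,\,C\kappa(\fat(t))\big\}\,dt
=\min_{\gamma\ge0}\Big\{\gamma+C\int_\gamma^\infty\kappa(\fat(t))\,dt\Big\}.
\]
For all domains, sample sizes and weights, $\E G_\pm\le\Delta+\I(\F)$. Moreover,
for every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:main}
\sup_{f\in\F}\big|\Ew f-\ET f\big|
\le(1-\tau)D_\F(S_{\bf w},T)+\I(\F)
+(b-a)\,\kappa\Big(\frac12\ln\frac2\epsilon\Big).
\end{equation}
\end{theorem}

The two expressions for $\I(\F)$ agree because $\kappa(\fat(t))$ is nonincreasing
in $t$. The bound \eqref{eq:simple} follows from \eqref{eq:kappa}. Under the
same-distribution assumption and with proportional weights, the theorem gives
\begin{equation}\label{eq:iid}
\E\sup_{f\in\F}\Big(\frac1N\sum_{i=1}^Nf({\bf z}_i)-\ET f\Big)
\le\gamma+\frac C{\sqrt N}\int_\gamma^\infty\sqrt{\fat(t)}\,dt
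\qquad(\gamma\ge0).
\end{equation}
The case $\gamma=0$ is due to Rudelson and Vershynin \cite{RV}. Our proof does
not use their result.

\begin{remark}
Let $\hat f$ minimize $\Ew f$ and let $f_*$ minimize $\ET f$ over $\F$. Then
$\ET\hat f-\ET f_*\le G_-+(\Ew f_*-\ET f_*)$. The two summands have means at most
$\Delta+\I(\F)$ and $\Delta$. Applying Theorem \ref{thm:dev} to each, the excess
target risk is at most
$2\Delta+\I(\F)+2(b-a)\kappa(\frac12\ln\frac2\epsilon)$ with probability at least
$1-\epsilon$.
\end{remark}

\subsection{Relationship with the Bound Based on the Uniform Entropy Number}

\begin{theorem}\label{thm:entropy}
For every $\delta>0$,
\begin{equation}\label{eq:ent}
\min\{1,V\fat(8\delta)\}\le16\,V\ln\Nw(\F,\delta,2N).
\end{equation}
Consequently, if $\xi'>0$ satisfies \eqref{eq:xi}, the last two terms of
\eqref{eq:main} add up to at most $C\xi'$.
\end{theorem}

Together with \eqref{eq:Delta}, this recovers \eqref{eq:old} up to a universal
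factor in $\xi'$. There is no converse, as two examples show.

\begin{itemize}
\item Suppose $\fat(t)\asymp t^{-q}$ as $t\to0$, with $0<q<2$. By \eqref{eq:xi}
and \eqref{eq:ent}, $\xi'$ is at least of order $V^{1/(q+2)}$, whereas
$\I(\F)=O(V^{1/2})$. This is the familiar gain from using many scales.
\item Let $\F$ be $\{0,1\}$-valued with VC dimension $d$, and suppose
$N_T\ll N_k\le d\ll\sum_kN_k$. Take $w_k\propto N_k$ and $\tau=\sqrt{N_T/d}$. Then
$Vd\ge1$, so \eqref{eq:ent} forces $\xi'\ge1$ and \eqref{eq:old} is vacuous.
Bounds that add the Rademacher complexities of the separate domains, such as
\cite[Theorem 5.4]{ZZFY}, also stay of constant order when the domains are uniform
on $d$ shattered points. In contrast,
$\I(\F)\le C\big(\sqrt{N_T/d}+\sqrt{d/\sum_kN_k}\big)\to0$ by \eqref{eq:kappa}.
\end{itemize}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
(i) Let $\F$ be any class, let $t>0$, and let $d$ be an integer with
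$2\le d\le\fat(t)$. There is a distribution such that, if all domains equal it,
then for all sample sizes and weights
\[
\E G_+\ge t\,\max\Big\{1-\frac Nd,\ \frac{\kappa(d)}{16}\Big\}.
\]
(ii) Let $\beta,\gamma\ge0$, and let $d:(\gamma,\infty)\to\{0,1,2,\dots\}$ be
nonincreasing and eventually zero. There are a countable, uniformly bounded class
$\F$ and domains $T$ and $S_1=\dots=S_K$ such that $\fat(t)\le d(t)$ for all
$t>\gamma$, $D_\F(S_k,T)=\beta$, and, for all sample sizes and weights,
\[
\E G_+\ge(1-\tau)\beta+\gamma+\frac1{128}\int_\gamma^\infty\kappa(d(t))\,dt .
\]
\end{theorem}

Part (i) shows that, for every class, a scale $t$ with $\fat(t)\gg N$ costs
almost $t$ in the worst case. In part (ii), Theorem \ref{thm:main} gives the same
expression as an upper bound, with $C$ in place of $1/128$. Hence, over all
classes with $\fat\le d$ on $(\gamma,\infty)$ and all domains with
$D_\F(S_k,T)\le\beta$,
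\[
\sup\E G_+-(1-\tau)\beta-\gamma\ \asymp\ \int_\gamma^\infty\kappa(d(t))\,dt
\]
with universal constants. The last term of \eqref{eq:main} also has the right
order for small $\epsilon$. For one function that takes the values $a$ and $b$
with equal probability, this is the lower tail estimate of \cite{MS}.

\section{Asymptotic Behavior for Representative Domain Adaptation}
\label{sec:asym}

In this section $\F$ is fixed. The number of sources, the sample sizes and the
weights may vary in any way such that $V\to0$.

\subsection{Asymptotic Convergence}

\begin{theorem}\label{thm:conv}
Let $\gamma_*:=\inf\{t\ge0:\fat(t)<\infty\}$. If $\xi>\gamma_*$, then
$\Pr\{G>\Delta+\xi\}\to0$ as $V\to0$, uniformly over the domains. If
$0\le\xi<\gamma_*$, then for all sample sizes and weights the supremum of this
probability over the domains is at least $(\gamma_*-\xi)/(b-a)$.
\end{theorem}

The distribution-free threshold is thus $\Delta+\gamma_*$. For i.i.d.\ samples the
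threshold $\gamma_*$ was identified in \cite{AMMSW}. We next determine how fast it
is approached.

\subsection{Rate of Convergence}

\begin{theorem}\label{thm:rate}
Let $\gamma\ge0$.

(i) If $\fat(\gamma)\le d$ and $\eta>0$, then $G\le\Delta+\gamma+\eta$ with
probability at least $1-\epsilon$ whenever
\[
\frac1V\ge\frac{(b-a)^2}{\eta^2}\Big(2C^2d+\ln\frac2\epsilon\Big).
\]

(ii) If $\fat(\gamma+s)\le As^{-q}$ for all $s>0$, where $A,q>0$, then as $V\to0$
\[
\E G_\pm\le\Delta+\gamma+
\begin{cases}
O(V^{1/2}),&q<2,\\
O(V^{1/2}\ln(1/V)),&q=2,\\
O(V^{1/q}),&q>2.
\end{cases}
\]
For proportional weights, each order is attained by a class satisfying the
hypothesis.
\end{theorem}

In particular, the threshold can be approached at the rate $N^{-1/2}$ even when
the dimension at the threshold itself is infinite.

Zhang et al.\ also state Bennett-type bounds for proportional weights and read a
rate $o(N^{-1/2})$ from them. At a fixed confidence level no such rate is possible
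under these assumptions. For identical domains and one function of positive
variance, the central limit theorem gives fluctuations of exact order $N^{-1/2}$.
This is why we take \eqref{eq:old} as the benchmark.

\section{Prior Works}\label{sec:prior}

Ben-David et al.\ \cite{BD} proved VC bounds for weighted combinations of
domains, and Zhang et al.\ \cite{ZZFY} treated general bounded classes.
Konstantinov and Lampert \cite{KL} used a weighted sum of Rademacher
complexities. Mansour et al.\ \cite{MMRSW} worked with the distance from the
mixture to the target; for fixed weights their complexity term has order
$\sqrt{Vd\ln(\mathrm eN/d)}$ in VC dimension $d$. Choosing the weights from the
data \cite{CM,MMRSW} is a separate problem, which we do not treat. The inequality
of Klein and Rio \cite{KR} controls fluctuations of a supremum around its mean in
terms of variances. It complements our result, which bounds the mean.

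The closest results concern i.i.d.\ samples. Alon et al.\ \cite{ABCH} proved that
distribution-free uniform convergence is equivalent to finiteness of $\fat$ at all
positive scales. Bartlett and Long \cite{BL} brought the necessary and the
sufficient scale for a given accuracy within a factor of two. Mendelson and
Vershynin \cite{MV} bounded Gaussian and Rademacher averages by an integral of
$\sqrt{\fat(t)\ln(2/t)}$, and Rudelson and Vershynin \cite{RV} removed the
logarithm. Colomboni, Esposito and Paudice \cite{CEP} obtained accuracy $\xi$ from
$O((\fat(c\xi)+\ln(1/\epsilon))/\xi^2)$ samples, for a small constant $c$. These
chaining bounds lose a constant factor in the scale, so they do not reach the
threshold $\gamma_*$ when it is positive. Aiyer et al.\ \cite{AMMSW} reached it,
through $\ell_\infty$ covers whose logarithmic size grows like $\ln^2N$. Theorem
\ref{thm:rate}(i) has their scale and no logarithm, and \eqref{eq:iid} further
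replaces the dimension at one scale by the integral over the coarser scales. The
results in this paragraph are recalled from memory and serve only for comparison;
no proof below depends on them.

Several of our tools are borrowed. The one-inclusion predictor is due to
Haussler, Littlestone and Warmuth \cite{HLW}. Its use for real-valued and partial
functions goes back to \cite{BL,Long}, and Alon, Hanneke, Holzman and Moran
\cite{AHHM} combined it with boosting \cite{FS} to compress partial concepts. Lemma
\ref{lem:cover} recasts that argument as a probabilistic representation in the
spirit of \cite{BNS}. Bounding correlation by information comes from Russo and Zou
\cite{RZ}, and chaining such bounds from Asadi, Abbe and Verd\'u \cite{AAV}. The
splitting of weights in Theorem \ref{thm:dev} is that of \cite{MS}. We believe the
new steps to be the repeated truncation that makes one-sided approximations
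suitable for chaining, and its combination across scales with the weight profile.

\section{Conclusion}\label{sec:concl}

We have bounded the generalization gap of representative domain adaptation by the
bias of the mixture, a scale $\gamma$ with coefficient one, an integral of the
weight profile over the scales above $\gamma$, and a confidence term. For every
prescribed bound on the shattering dimensions above $\gamma$, the result is optimal
up to the constant in front of the integral. This optimality is over the classes
obeying that bound; a particular class or distribution may behave better. We have
not tried to optimize $C$, and its best value remains open.

\appendix

\section{Deviation, Symmetrization and Rademacher Inequalities}\label{app:ineq}

Throughout the appendices $B:=b-a$ and $[n]:=\{1,\dots,n\}$. The vector $\sigma$
is uniform on $\{\pm1\}^n$ and independent of the observations. The first two
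inequalities are routine. The third carries the improvement.

\subsection{Deviation Inequality}

\begin{theorem}\label{thm:dev}
Let $H$ be a measurable function of ${\bf z}_1,\dots,{\bf z}_n$ that changes by at
most $Bp_i$ when ${\bf z}_i$ alone is changed. For every $x>0$,
\[
\Pr\{H-\E H>B\kappa(x)\}\le\mathrm e^{-2x}.
\]
\end{theorem}

Replacing $\kappa(x)$ by $\sqrt{Vx}$ gives McDiarmid's inequality \cite{McD}.

\subsection{Symmetrization Inequality}

\begin{theorem}\label{thm:sym}
We have $\E G_\pm\le\Delta+2\,\E\sup_{f\in\F}\sum_ip_i\sigma_if({\bf z}_i)$.
\end{theorem}

\subsection{Rademacher Inequality at the Optimal Scale}

\begin{theorem}\label{thm:rad}
Let $\mathcal A\subset\R^n$ be nonempty and bounded, viewed as a class of
functions on $[n]$. For every $\gamma\ge0$,
\[
\E\sup_{f\in\mathcal A}\sum_{i=1}^np_i\sigma_if_i
\le\frac\gamma2+\frac C2\int_\gamma^\infty\kappa(\fat_{\mathcal A}(t))\,dt .
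\]
\end{theorem}

Equality holds for the cube $\mathcal A=[0,\gamma]^n$.

\section{Proofs of Main Results}\label{app:proofs}

We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. For $\lambda\ge0$, the point of
$[h-\lambda,h+\lambda]$ nearest to $x$ is denoted by $\clip(x;h,\lambda)$.

\subsection{Properties of the Weight Profile}

\begin{lemma}\label{lem:kappa}
(i) The function $\kappa$ is nondecreasing, $\kappa(0)=0$,
$\kappa(x+x')\le\kappa(x)+\kappa(x')$, and
$\kappa(\lambda x)\le\sqrt\lambda\,\kappa(x)$ for $\lambda\ge1$.

(ii) For $0<x<n$, choose $\theta>0$ such that $\alpha^*_i:=\min\{1,p_i/\theta\}$
satisfies $\sum_i(\alpha_i^*)^2=x$. For $n\le x<\infty$, put $\theta=0$ and
$\alpha_i^*=1$. Then
\[
\kappa(x)=\sum_ip_i\alpha^*_i=\sum_i(p_i-\theta)_++\theta x .
\]

(iii) For each finite $x\ge0$ there is a probability vector $\pi$ on $[n]$, with
$\pi_i\ge p_i^2$, such that
\[
\sum_ip_i\alpha_iu_i\le\kappa(x)\Big(\sum_i\pi_iu_i^2\Big)^{1/2}
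\]
for all $u\in\R^n$ and all $\alpha\in[0,1]^n$ with $\sum_i\alpha_i^2\le x$.
\end{lemma}

{\it Proof.} (i) The first two claims are clear. If $\alpha$ is feasible for
$x+x'>0$, then $\frac x{x+x'}\alpha$ is feasible for $x$ and
$\frac{x'}{x+x'}\alpha$ is feasible for $x'$. If $\alpha$ is feasible for
$\lambda x$, then $\alpha/\sqrt\lambda$ is feasible for $x$.

(ii) The number $\theta$ exists by continuity. We have
$p_i=(p_i-\theta)_++\theta\alpha_i^*$. By Cauchy--Schwarz, every feasible $\alpha$
therefore satisfies $\sum_ip_i\alpha_i\le\sum_i(p_i-\theta)_++\theta x$, and
$\alpha^*$ gives equality.

(iii) For $x=0$ take $\pi=p$. Otherwise put $\pi_i=p_i\alpha_i^*/\kappa(x)$. Since
$p_i/\alpha_i^*=(p_i-\theta)_++\theta$, part (ii) gives
$\sum_ip_i\alpha_i^2/\alpha_i^*\le\kappa(x)$. Hence
\[
\sum_ip_i\alpha_iu_i
\le\Big(\sum_i\frac{p_i\alpha_i^2}{\alpha_i^*}\Big)^{1/2}
\Big(\sum_ip_i\alpha_i^*u_i^2\Big)^{1/2}
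\le\kappa(x)\Big(\sum_i\pi_iu_i^2\Big)^{1/2}.
\]
Finally, $\alpha_k^*\le\alpha_i^*/p_i$ for all $i$ and $k$. So
$\kappa(x)\le\alpha_i^*/p_i$, which means $\pi_i\ge p_i^2$. \done

\subsection{Proofs of Theorems \ref{thm:dev} and \ref{thm:sym}}

{\it Proof of Theorem \ref{thm:dev}.} Let $X_i$ be the Doob martingale differences
of $H$. Given the past, $X_i$ has mean zero and lies in an interval of length
$Bp_i$. Take $\theta$ from Lemma \ref{lem:kappa}(ii) and put
$\lambda_i=\min\{1,\theta/p_i\}$. Then
$\sum_i(1-\lambda_i)X_i\le B\sum_i(p_i-\theta)_+$, which settles the case
$\theta=0$. If $\theta>0$, the differences $\lambda_iX_i$ lie in intervals of
lengths $B\theta\alpha_i^*$, whose squares sum to $B^2\theta^2x$. The
Azuma--Hoeffding inequality gives
$\Pr\{\sum_i\lambda_iX_i>B\theta x\}\le\mathrm e^{-2x}$. Add the two parts and use
Lemma \ref{lem:kappa}(ii). \done

{\it Proof of Theorem \ref{thm:sym}.} By the definition of $\Delta$,
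\[
G_\pm\le\Delta+\sup_{f\in\F}\Big(\pm\sum_ip_i\big(f({\bf z}_i)-\E f({\bf z}_i)\big)\Big).
\]
Let $({\bf z}_i')$ be an independent copy of $({\bf z}_i)$. By Jensen's inequality,
the mean of the supremum is at most
$\E\sup_f\sum_ip_i(f({\bf z}_i)-f({\bf z}_i'))$ for either sign. Exchanging
${\bf z}_i$ and ${\bf z}_i'$ preserves the joint law, so the $i$-th summand may be
multiplied by $\sigma_i$. Splitting the supremum in two gives the claim. \done

\subsection{Proof of Theorem \ref{thm:rad}}

\subsubsection{Two Auxiliary Lemmas}

The first lemma turns a one-sided error bound into a two-sided one.

\begin{lemma}\label{lem:clip}
For every bounded random variable $v$ there is a number $\lambda\ge0$ such that
$v':=\clip(v;0,\lambda)$ satisfies $\E v'\ge\E v$ and $\E(v')^2\le2\,\E v_+^2$.
\end{lemma}

{\it Proof.} Let $\lambda$ maximize the continuous function
$F(s)=\E\,\clip(v;0,s)$ on $[0,\|v\|_\infty]$. Then
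$\E v'\ge F(\|v\|_\infty)=\E v$. For $0\le s\le\lambda$,
\[
0\le F(\lambda)-F(s)=\E(v'-s)_+-\E(-v'-s)_+ .
\]
Integrating over $s\in[0,\lambda]$ gives $\E(v'_-)^2\le\E(v'_+)^2$. It remains to
note that $v'_+\le v_+$. \done

A \emph{partial function} on a set $\Omega$ is a map $c:\Omega\to\{-1,+1,*\}$, and
$\mathrm{dom}\,c:=\{c\ne*\}$. A class of partial functions \emph{shatters} a set if
every $\pm1$ pattern on that set is the restriction of a member of the class. Its
VC dimension is the largest size of a shattered set.

We use the following theorem of \cite{HLW}: \emph{if $X$ is finite and
$\mathcal H\subset\{\pm1\}^X$ has VC dimension at most $d$, then the graph joining
the members of $\mathcal H$ that differ in exactly one coordinate has an
orientation with all out-degrees at most $d$.}

\begin{lemma}\label{lem:cover}
Let $\mathcal C$ be a finite class of measurable partial functions on a probability
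space $(\Omega,\nu)$, of VC dimension at most $d$, and let $0<\eta\le1/2$. There is
a finitely supported distribution $Q$ on measurable functions
$g:\Omega\to\{\pm1\}$ such that, for every $c\in\mathcal C$,
\[
Q\big\{g:\ \nu\{x\in\mathrm{dom}\,c:g(x)\ne c(x)\}\le\eta\big\}
\ge\exp\big(-800\,d\ln^2(1/\eta)\big).
\]
\end{lemma}

{\it Proof.} By identifying points that no member of $\mathcal C$ distinguishes, we
may assume that $\Omega$ is finite. If $d=0$, no point receives both labels, so one
$g$ extends every $c$. Now let $d\ge1$ and $m=8d$.

\emph{A weak predictor.} For $X\subset\Omega$, let $\mathcal C_X$ be the set of
restrictions to $X$ of those $c\in\mathcal C$ with $X\subset\mathrm{dom}\,c$. Fix an
orientation of its graph with out-degrees at most $d$. Given a block $Y$ of $m$
labeled points and a point $x$, let $X$ consist of $x$ and the points of $Y$. At
most two members of $\mathcal C_X$ agree with $Y$. If there is exactly one, let
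$g_Y(x)$ be its value at $x$. If there are two, they form an edge, and $g_Y(x)$ is
the value at $x$ of its head. If there is none, let $g_Y(x)=1$.

Take $m+1$ points of $\mathrm{dom}\,c$, labeled by $c$, and predict each from the
others. Distinct mistakes correspond to distinct edges leaving the restriction of
$c$, so there are at most $d$ mistakes. Now let $Y$ be drawn i.i.d.\ from a
distribution $\nu'$ on $\mathrm{dom}\,c$ and labeled by $c$. By exchangeability,
$\E\,\nu'\{g_Y\ne c\}\le d/(m+1)<1/8$. Markov's inequality gives
\begin{equation}\label{eq:weak}
\Pr\big\{\nu'\{g_Y\ne c\}\le1/4\big\}\ge1/2 .
\end{equation}

\emph{Definition of $Q$.} Put $L=\ln(1/\eta)$ and $R=\lceil7L\rceil\le8.5L$. Draw
independent blocks $Y_1,\dots,Y_R$, each consisting of $m$ independent points from
$\nu$ with independent uniform labels. Let $Q$ be the law of the majority vote of
$g_{Y_1},\dots,g_{Y_R}$, with ties resolved as $+1$.

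\emph{Analysis.} Fix $c$. We may assume $\nu(\mathrm{dom}\,c)>\eta$, since otherwise
every $g$ qualifies. For $0\le l\le R$ let
\[
\omega_l(x)=\mathbf 1\{x\in\mathrm{dom}\,c\}\,
3^{\#\{k\le l:\ g_{Y_k}(x)\ne c(x)\}},\qquad
Z_l=\int\omega_l\,d\nu,\qquad d\nu_l=\frac{\omega_l}{Z_l}\,d\nu .
\]
Call round $l+1$ good if $\nu_l\{g_{Y_{l+1}}\ne c\}\le1/4$. In that case
$Z_{l+1}\le\frac32Z_l$. Wherever the majority disagrees with $c$ on
$\mathrm{dom}\,c$, we have $\omega_R\ge3^{R/2}$. So if all rounds are good, the
disagreement has $\nu$-measure at most
$3^{-R/2}(3/2)^R=(\sqrt3/2)^R\le\mathrm e^{-R/7}\le\eta$.

Since $Z_l\ge Z_0>\eta$, we have $d\nu_l/d\nu\le3^R/\eta$. A block drawn from
$\nu_l$ and labeled by $c$ thus has density at most $(2\cdot3^R/\eta)^m$ with
respect to the law of $Y_{l+1}$. By \eqref{eq:weak}, given the earlier blocks, round
$l+1$ is good with probability at least $\frac12(2\cdot3^R/\eta)^{-m}$. All rounds
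are therefore good with probability at least
\[
\exp\big(-R\,[\ln2+8d(\ln2+R\ln3+L)]\big)
\ge\exp(-8.5L\cdot92\,dL)\ge\exp(-800\,dL^2).
\]
\done

\subsubsection{Admissible Maps and States}

Fix $\mathcal A$ and $\gamma$, and write $d(t):=\fat_{\mathcal A}(\gamma+t)$ for
$t>0$. This function is nonincreasing, at most $n$, and zero for large $t$.

For a map $y:\{\pm1\}^n\to\R^n$ and $t>0$, let $\mathcal C_t(y)$ consist of the
following partial functions on $[n]\times\R$, one for each $\sigma\in\{\pm1\}^n$:
\[
c_\sigma(i,r)=
\begin{cases}
\sigma_i,&\text{if }\sigma_i(y_i(\sigma)-r)>t/2,\\
*,&\text{otherwise.}
\end{cases}
\]
Call $y$ \emph{admissible} if $\mathcal C_t(y)$ has VC dimension at most $d(t)$ for
every $t>0$.

\begin{lemma}\label{lem:adm}
(i) For any choice of elements $f^\sigma\in\mathcal A$, the map
$y_i(\sigma)=f_i^\sigma-\sigma_i\gamma/2$ is admissible.

(ii) If $y$ is admissible, $h\in\R^n$ and $\lambda\in[0,\infty)^n$, then
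$y_i'(\sigma)=\clip(y_i(\sigma);h_i,\lambda_i)$ is admissible.
\end{lemma}

{\it Proof.} (i) If $c_\sigma(i,r)=s\in\{\pm1\}$, then
$s(f_i^\sigma-r)>(\gamma+t)/2$. So if $\mathcal C_t(y)$ shatters the pairs
$(i_j,r_j)$, the points $i_j$ are $(\gamma+t)$-shattered by $\mathcal A$ with levels
$r_j$.

(ii) Let $(i,r)$ belong to a set shattered by $\mathcal C_t(y')$. Both labels occur
at $(i,r)$, so $h_i-\lambda_i<r-t/2$ and $h_i+\lambda_i>r+t/2$. Hence
$y_i'(\sigma)>r+t/2$ implies $y_i(\sigma)>r+t/2$, and $y_i'(\sigma)<r-t/2$ implies
$y_i(\sigma)<r-t/2$. The same set is therefore shattered by $\mathcal C_t(y)$. \done

A \emph{message} is a random variable $M$ with finitely many values, defined jointly
with $\sigma$. It has \emph{cost at most $I$} if there are numbers $q(\zeta)\ge0$,
with sum at most one, such that
\[
\Pr\{M=\zeta\mid\sigma\}\le\mathrm e^Iq(\zeta)
\qquad\text{for all }\zeta\text{ and }\sigma .
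\]

\begin{lemma}\label{lem:info}
If $M$ has cost at most $I$ and $\bar\sigma(M):=\E[\sigma\mid M]$, then
$\E\|\bar\sigma(M)\|_2^2\le2I$.
\end{lemma}

{\it Proof.} For fixed $u\in\R^n$ we have
$\E\exp(\langle\sigma,u\rangle-\|u\|_2^2/2)\le1$. Therefore
\[
\E\exp\Big(\langle\sigma,\bar\sigma(M)\rangle-\tfrac12\|\bar\sigma(M)\|_2^2\Big)
\le\mathrm e^I\sum_\zeta q(\zeta)\,
\E\exp\Big(\langle\sigma,\bar\sigma(\zeta)\rangle
-\tfrac12\|\bar\sigma(\zeta)\|_2^2\Big)\le\mathrm e^I .
\]
Apply Jensen's inequality and use
$\E\langle\sigma,\bar\sigma(M)\rangle=\E\|\bar\sigma(M)\|_2^2$. \done

A \emph{state} is a triple $(M,h,y)$ in which $M$ is a message, $h\in\R^n$ is a
function of $M$, and $y=y^M(\sigma)$, where $y^\zeta$ is an admissible map for each
value $\zeta$ of $M$. Its cost is that of $M$. For a probability vector $\mu$ on
$[n]$ and a random vector $v$, put
\[
\E_\mu v:=\E\sum_i\mu_iv_i,\qquad\|v\|_\mu:=(\E_\mu v^2)^{1/2}.
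\]
Products, positive parts and clippings of vectors are taken coordinatewise.

\subsubsection{One-Sided Approximation}

\begin{lemma}\label{lem:approx}
Let $(M,h,y)$ be a state of cost at most $I$ with $\|y-h\|_\mu\le\rho$, where
$\rho>0$. Put
\[
\Phi(\rho):=51200\sum_{l\ge0}(l+1)^2\,d(2^l\rho/8).
\]
There are a message $M'$ that determines $M$ and has cost at most $I+\Phi(\rho)$,
and a function $h'$ of $M'$, such that $\|(\sigma(y-h'))_+\|_\mu\le\rho/4$.
\end{lemma}

{\it Proof.} For $l\ge0$ set
\[
s_l=2^l\rho/16,\qquad W_l=16\cdot4^l\rho,\qquad\eta_l=2^{-4l-11}.
\]
The vector $y-h$ takes finitely many values, so we can fix $L\ge1$ such that
$|y_i-h_i|\le s_L$ always holds.

\emph{Step 1: one predictor for each scale.} Fix $l<L$ and a value of $M$. Let $\nu$
be the law of $(i,r)$, where $i\sim\mu$ and $r$ is uniform on the window
$[h_i-W_l,h_i+W_l]$. Apply Lemma \ref{lem:cover} to $\mathcal C_{2s_l}(y^M)$, $\nu$
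and $\eta_l$, and call the resulting distribution $Q_{M,l}$. Given $(\sigma,M)$,
draw $g_l$ from $Q_{M,l}$ conditioned on the event that its disagreement with
$c_\sigma$ on $\mathrm{dom}\,c_\sigma$ has $\nu$-measure at most $\eta_l$. Make these
draws independently for $l<L$, and put $M'=(M,g_0,\dots,g_{L-1})$.

Since $\ln(1/\eta_l)\le8(l+1)$, the conditional law of $g_l$ is at most
$\exp(51200(l+1)^2d(2s_l))$ times $Q_{M,l}$. The numbers
$q(\zeta)\prod_lQ_{\zeta,l}(g_l)$ then show that $M'$ has cost at most
$I+\Phi(\rho)$.

Define
\[
u^l_i=h_i+\frac12\int_{h_i-W_l}^{h_i+W_l}g_l(i,r)\,dr .
\]
Then $\sigma_i(u_i^l-h_i)+W_l$ is the length of the part of the window on which
$g_l(i,\cdot)=\sigma_i$. The part on which $c_\sigma(i,\cdot)=\sigma_i$ has length
at least $\min\{2W_l,\ W_l+\sigma_i(y_i-h_i)-s_l\}$. Let $e_i$ be the length of the
part on which $c_\sigma(i,\cdot)=\sigma_i\ne g_l(i,\cdot)$. It follows that
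\[
\sigma_i(u_i^l-h_i)\ge\min\{W_l,\ \sigma_i(y_i-h_i)-s_l\}-e_i ,
\]
and hence
\[
\big(\sigma_i(y_i-u_i^l)-s_l\big)_+\le(|y_i-h_i|-W_l)_++e_i
\le\frac{(y_i-h_i)^2}{4W_l}+e_i .
\]
By construction $\sum_i\mu_ie_i\le2W_l\eta_l$. Writing $x^l:=\sigma(y-u^l)$, we get
\begin{equation}\label{eq:scale}
\E_\mu(x^l-s_l)_+\le\frac{\rho^2}{4W_l}+2W_l\eta_l=\frac{s_0}2\,4^{-l}.
\end{equation}

\emph{Step 2: merging the scales.} Put $\tilde h^L=h$ and
$\tilde h^l=\clip(u^l;\tilde h^{l+1},s_l)$ for $l=L-1,\dots,0$. Let
$h'=\tilde h^0$, which is a function of $M'$, and let $v^l=\sigma(y-\tilde h^l)$.
Then
\[
v^l=\clip(x^l;v^{l+1},s_l)\le\max\{x^l,\ v^{l+1}-s_l\}.
\]
Since $s_{l+1}=2s_l$, this gives $v^l-s_l\le\max\{x^l-s_l,\ v^{l+1}-s_{l+1}\}$. We
also have $v^L\le s_L$, and $v^0\le v^l+s_0+\dots+s_{l-1}\le v^l+s_l$ for $l\le L$.
Therefore, for every $l\ge0$,
\[
(v^0-2s_l)_+\le\sum_{l\le k<L}(x^k-s_k)_+ ,
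\]
and \eqref{eq:scale} yields $\E_\mu(v^0-2s_l)_+\le\frac23s_04^{-l}$. For real $v$,
\[
v_+^2=2\int_0^\infty(v-s)_+\,ds
\le4s_0^2+4s_0(v-2s_0)_++\sum_{l\ge0}4s_l(v-2s_l)_+ .
\]
Thus $\|v^0_+\|_\mu^2\le(4+\frac83+\frac{16}3)s_0^2=12s_0^2\le(\rho/4)^2$. \done

\subsubsection{Truncation}

\begin{lemma}\label{lem:step}
Let $(M,h,y)$ be a state, let $M'$ be a message that determines $M$, and let $h'$ be
a function of $M'$. With $\bar\sigma=\E[\sigma\mid M']$, define nonnegative numbers
$\alpha_i,\phi_i,\psi_i$ by
\[
\alpha_i^2=\E\bar\sigma_i^2,\qquad\phi_i^2=\E(y_i-h_i)^2,\qquad
\psi_i^2=\E\big(\sigma_i(y_i-h_i')\big)_+^2 .
\]
There is a state $(M',h',y')$ such that, for every $i$,
\begin{align}
\E(y_i'-h_i')^2&\le2\psi_i^2,\label{eq:step1}\\
\E\,\sigma_i(y_i-h_i)&\le\E\,\sigma_i(y_i'-h_i')+\alpha_i(4\phi_i+2\psi_i).
\label{eq:step2}
\end{align}
\end{lemma}

{\it Proof.} Let $J_i=\mathbf 1\{|\bar\sigma_i|\le1/2\}$, a function of $M'$. Apply
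Lemma \ref{lem:clip} to $v_i=J_i\sigma_i(y_i-h_i')$ to obtain a number $\lambda_i$,
and put $y_i'=\clip(y_i;h_i',J_i\lambda_i)$. The clipping intervals depend only on
$M'$, so $(M',h',y')$ is a state by Lemma \ref{lem:adm}(ii). Moreover
$\sigma_i(y_i'-h_i')=\clip(v_i;0,\lambda_i)$. This gives \eqref{eq:step1} and
$\E v_i\le\E\,\sigma_i(y_i'-h_i')$.

Let $u_i=h_i'-h_i$, also a function of $M'$. Then
\begin{equation}\label{eq:split}
\E\,\sigma_i(y_i-h_i)=\E v_i+\E\big[(1-J_i)\sigma_i(y_i-h_i)\big]
+\E\big[J_i\bar\sigma_iu_i\big].
\end{equation}
Since $\Pr\{J_i=0\}\le4\alpha_i^2$, the second term is at most $2\alpha_i\phi_i$.

When $J_i=1$, each value of $\sigma_i$ has conditional probability at least $1/4$
given $M'$. Hence $J_iu_i^2\le4\,\E[(\sigma_iu_i)_-^2\mid M']$. The identity
$-\sigma_iu_i=\sigma_i(y_i-h_i')-\sigma_i(y_i-h_i)$ gives
\[
(\sigma_iu_i)_-\le\big(\sigma_i(y_i-h_i')\big)_++|y_i-h_i| .
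\]
So $(\E J_iu_i^2)^{1/2}\le2(\psi_i+\phi_i)$. By Cauchy--Schwarz, the third term of
\eqref{eq:split} is at most $2\alpha_i(\phi_i+\psi_i)$, and \eqref{eq:step2}
follows. \done

\subsubsection{Chaining}

{\it Proof of Theorem \ref{thm:rad}.} Choose any $f^\sigma\in\mathcal A$ for each
$\sigma$, and let $y^0=f^\sigma-\sigma\gamma/2$. Let $M^0$ be constant and $h^0=0$.
By Lemma \ref{lem:adm}(i), $(M^0,h^0,y^0)$ is a state of cost zero. Fix $\rho_0>0$
so large that $|y_i^0|\le\rho_0$ always holds and $d(\rho_0/8)=0$. Define the
deterministic quantities
\[
\rho_j=2^{-j}\rho_0,\qquad I_j=\sum_{0\le k<j}\Phi(\rho_k),\qquad
\mu^j=\sum_{k\ge0}2^{-k-1}\pi^{j+k},
\]
where $\pi^j$ is the vector of Lemma \ref{lem:kappa}(iii) for $x=2I_{j+1}$. Since
$\mu^j=(\pi^j+\mu^{j+1})/2$ and every $\pi_i^j\ge p_i^2$, we have
\begin{equation}\label{eq:mu}
\pi^j\le2\mu^j,\qquad\mu^{j+1}\le2\mu^j,\qquad\mu_i^j\ge p_i^2 .
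\end{equation}

We construct states $(M^j,h^j,y^j)$ of cost at most $I_j$ with
$\|y^j-h^j\|_{\mu^j}\le\rho_j$. Given the $j$-th state, apply Lemma
\ref{lem:approx} with $\mu^j$ and $\rho_j$, and then Lemma \ref{lem:step}. The new
state has cost at most $I_{j+1}$. By \eqref{eq:mu} and \eqref{eq:step1},
\[
\|y^{j+1}-h^{j+1}\|_{\mu^{j+1}}^2\le2\cdot2\cdot(\rho_j/4)^2=\rho_{j+1}^2,
\]
so the construction continues.

Let $R_j=\E\sum_ip_i\sigma_i(y_i^j-h_i^j)$. In step $j$, the vector $\alpha$ of
Lemma \ref{lem:step} lies in $[0,1]^n$, and $\sum_i\alpha_i^2\le2I_{j+1}$ by Lemma
\ref{lem:info}. Also $\|\phi\|_{\mu^j}\le\rho_j$ and $\|\psi\|_{\mu^j}\le\rho_j/4$.
By \eqref{eq:step2}, Lemma \ref{lem:kappa} and \eqref{eq:mu},
\[
R_j-R_{j+1}\le\kappa(2I_{j+1})\,\|4\phi+2\psi\|_{\pi^j}
\le\sqrt2\,\kappa(I_{j+1})\cdot\sqrt2\cdot\tfrac92\rho_j
=9\rho_j\,\kappa(I_{j+1}).
\]
The last inequality in \eqref{eq:mu} gives $|R_j|\le\sqrt n\,\rho_j\to0$. Hence
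\begin{equation}\label{eq:chain}
R_0\le9\sum_{j\ge0}\rho_j\,\kappa(I_{j+1}).
\end{equation}

Write $d_k=d(\rho_k/8)$. Since $d$ vanishes on $[\rho_0/8,\infty)$,
\[
\Phi(\rho_j)=51200\sum_{k=0}^j(j-k+1)^2d_k,\qquad
I_{j+1}\le51200\sum_{k=0}^j(j-k+1)^3d_k .
\]
Lemma \ref{lem:kappa}(i) now gives
$\kappa(I_{j+1})\le227\sum_{k\le j}(j-k+1)^{3/2}\kappa(d_k)$. By Cauchy--Schwarz,
$\sum_{l\ge0}2^{-l}(l+1)^{3/2}\le\sqrt{4\cdot12}<7$. By monotonicity,
\[
\rho_k\,\kappa(d_k)\le16\int_{\rho_k/16}^{\rho_k/8}\kappa(d(t))\,dt ,
\]
and these intervals do not overlap. Inserting these estimates in \eqref{eq:chain},
\[
R_0\le9\cdot227\cdot7\sum_{k\ge0}\rho_k\,\kappa(d_k)
\le228816\int_0^\infty\kappa(d(t))\,dt
\le\frac C2\int_\gamma^\infty\kappa(\fat_{\mathcal A}(t))\,dt .
\]
Finally $R_0=\E\sum_ip_i\sigma_if_i^\sigma-\gamma/2$, because $\sum_ip_i=1$. Take
the supremum over the choices of $f^\sigma$. \done

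\subsection{Proof of Theorem \ref{thm:main}}

Condition on the observations and let
$\mathcal A=\{(f({\bf z}_i))_{i\le n}:f\in\F\}$. Then
$\fat_{\mathcal A}\le\fat_\F$. Theorems \ref{thm:sym} and \ref{thm:rad} give
\[
\E G_\pm\le\Delta+\gamma+C\int_\gamma^\infty\kappa(\fat(t))\,dt
\qquad\text{for every }\gamma\ge0,
\]
that is, $\E G_\pm\le\Delta+\I(\F)$. Each of $G_+$ and $G_-$ changes by at most
$Bp_i$ when ${\bf z}_i$ is changed. Apply Theorem \ref{thm:dev} to both with
$x=\frac12\ln(2/\epsilon)$, and take a union bound. \done

\subsection{Proof of Theorem \ref{thm:entropy}}

Write $\mathcal N=\Nw(\F,\delta,2N)$. If $\fat(8\delta)=0$, then \eqref{eq:ent} is
trivial. Otherwise let $x_1,\dots,x_d$ be $8\delta$-shattered, with $r_j$ and $f_s$
as in Definition \ref{def:fat}. Place each pair ${\bf z}_i={\bf z}_i'$ at one of
these points, and let $q_j$ be the sum of the $p_i$ placed at $x_j$. A uniformly
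random placement has $\E\sum_jq_j^2\le V+1/d$, so we can fix one with
$\sum_jq_j^2\le V+1/d$. The seminorm is then $\sum_jq_j|f(x_j)|$.

Consider a ball of radius $\delta$ with center $h$. Let $s_j'=1$ if $h(x_j)\ge r_j$,
and $s_j'=-1$ otherwise. If $s_j\ne s_j'$, then $|f_s(x_j)-h(x_j)|>4\delta$. So
$f_s$ can lie in the ball only if $\sum_jq_j\mathbf 1\{s_j\ne s_j'\}\le1/4$. By
Hoeffding's inequality, the fraction of such $s$ is at most
$\exp(-1/(8\sum_jq_j^2))$. Therefore
\[
V\ln\mathcal N\ge\frac V{8(V+1/d)}\ge\frac{\min\{1,Vd\}}{16}.
\]
Taking the supremum over $d$ proves \eqref{eq:ent}.

By \eqref{eq:kappa} and \eqref{eq:ent}, $\kappa(\fat(t))\le4\sqrt{V\ln\mathcal N}$
for $t\ge8\delta$. With $\delta=\xi'/8$, equation \eqref{eq:xi} gives
\[
\I(\F)\le\xi'+4CB\sqrt{V\ln\mathcal N}\le(1+C/\sqrt2)\,\xi' .
\]
The last term of \eqref{eq:main} is at most $B\sqrt{V\ln(2/\epsilon)/2}\le\xi'/8$.
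The sum is less than $C\xi'$. \done

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:tv}
Let $d\ge2$, let $X_1,\dots,X_n$ be independent and uniform on $d$ points, and let
$q_j$ be the sum of those $p_i$ for which $X_i$ is the $j$-th point. Then
\[
\Lambda_d:=\E\sum_{j=1}^d\Big(q_j-\frac1d\Big)_+
=\frac12\,\E\sum_{j=1}^d\Big|q_j-\frac1d\Big|
\ge\max\Big\{1-\frac nd,\ \frac{\kappa(d)}{16}\Big\}.
\]
\end{lemma}

{\it Proof.} The numbers $q_j-1/d$ sum to zero, and at least $d-n$ of the $q_j$
vanish. This gives the identity and the first bound.

Let $\chi_1,\dots,\chi_n$ be independent, each the difference of two independent
Bernoulli$(1/d)$ variables. Then
$\Lambda_d=\frac d2\E|q_1-1/d|\ge\frac d4\E|\sum_ip_i\chi_i|$. Each $\chi_i$ is
symmetric, and $u:=\Pr\{\chi_i\ne0\}=\frac2d(1-\frac1d)$ satisfies
$1/d\le u\le\min\{2/d,1/2\}$. Let $\alpha$ attain $\kappa(d)$. By independence and
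symmetry,
\[
\E\Big|\sum_ip_i\chi_i\Big|
\ge\E\Big[\sum_ip_i\chi_i\,\sin\Big(\sum_k\alpha_k\chi_k\Big)\Big]
=\sum_ip_i\,u\sin(\alpha_i)\prod_{k\ne i}\E\cos(\alpha_k\chi_k).
\]
Here $\sin\alpha_i\ge\alpha_i\sin1$ and $\E\cos(\alpha_k\chi_k)\ge1-u\alpha_k^2/2$.
The numbers $u\alpha_k^2/2$ are at most $1/4$ and sum to at most $1$. Since
$1-x\ge(3/4)^{4x}$ on $[0,1/4]$, each product is at least $(3/4)^4$. Hence
$\Lambda_d\ge\frac14(3/4)^4\sin(1)\,\kappa(d)\ge\kappa(d)/16$. \done

{\it Proof of Theorem \ref{thm:lower}.} (i) Let every domain be uniform on
$t$-shattered points $x_1,\dots,x_d$, and let $q_j$ be the weight of the observations
at $x_j$. Take $s_j=1$ if $q_j\ge1/d$, and $s_j=-1$ otherwise. Then
\[
G_+\ge\sum_j\Big(q_j-\frac1d\Big)f_s(x_j)
\ge\sum_j\Big(q_j-\frac1d\Big)r_j+\frac t2\sum_j\Big|q_j-\frac1d\Big| .
\]
The first sum on the right has mean zero. So $\E G_+\ge t\Lambda_d$, and Lemma
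\ref{lem:tv} applies.

(ii) Choose $s_0>0$ with $d(\gamma+s_0)=0$. For $l\ge1$ put $s_l=2^{-l}s_0$ and
$m_l=d(\gamma+s_l)-d(\gamma+s_{l-1})$. A point of $\mathcal Z$ is a sequence
$(e,u,x_1,x_2,\dots)$. In every domain, $u$ is uniform on $[0,1]$, $x_l$ is uniform
on $\{0,1,\dots,m_l\}$, and these coordinates are independent. The coordinate $e$
equals $0$ in the target and $1$ in the sources. Let $\F$ consist of the functions
\[
f=\beta e+\gamma\mathbf 1_U(u)+\sum_{l\ge1}s_{l+1}\mathbf 1_{U_l}(x_l),
\]
where $U$ is a finite union of intervals with rational endpoints,
$U_l\subset\{1,\dots,m_l\}$, and all but finitely many $U_l$ are empty. This class is
countable and uniformly bounded, and $D_\F(S_k,T)=\beta$.

Let $l\ge0$. Two functions with the same $U_1,\dots,U_l$ differ everywhere by at most
$\gamma+s_{l+1}$. Any two of the functions that witness a $t$-shattering differ
somewhere by more than $t$. So for $t\ge\gamma+s_{l+1}$ the witnesses have distinct
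tuples $(U_1,\dots,U_l)$, and
\[
\fat(t)\le m_1+\dots+m_l=d(\gamma+s_l).
\]
With $l=0$ this gives $\fat(t)=0$ for $t\ge\gamma+s_1$. For
$\gamma+s_{l+1}\le t<\gamma+s_l$ it gives $\fat(t)\le d(t)$. Thus $\fat\le d$ on
$(\gamma,\infty)$.

The supremum defining $G_+$ splits over the summands of $f$. The first contributes
$(1-\tau)\beta$. The second contributes $\gamma$, since $U$ can contain all the
observed values of $u$ and have arbitrarily small length. If $m_l\ge1$, the summand
with index $l$ contributes in expectation
\[
s_{l+1}\frac{m_l}{m_l+1}\Lambda_{m_l+1}\ge\frac{s_{l+1}\,\kappa(m_l)}{32}
\]
by Lemma \ref{lem:tv}. If $m_l=0$, its contribution and $\kappa(m_l)$ are both zero.
Finally, by monotonicity and subadditivity,
\[
\int_\gamma^\infty\kappa(d(t))\,dt
\le\sum_{k\ge1}s_k\,\kappa(d(\gamma+s_k))
\le\sum_{k\ge1}s_k\sum_{l=1}^k\kappa(m_l)
=4\sum_{l\ge1}s_{l+1}\,\kappa(m_l).
\]
Adding the contributions proves the claim. \done

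\subsection{Proofs of Theorems \ref{thm:conv} and \ref{thm:rate}}

{\it Proof of Theorem \ref{thm:rate}.} (i) By \eqref{eq:simple}, with probability at
least $1-\epsilon$,
\[
G-\Delta-\gamma\le CB\sqrt{Vd}+B\sqrt{V\ln(2/\epsilon)/2}
\le B\sqrt{V\big(2C^2d+\ln(2/\epsilon)\big)}\le\eta .
\]

(ii) By \eqref{eq:kappa},
$\I(\F)\le\gamma+\int_0^B\min\{1,C\sqrt{AV}\,s^{-q/2}\}\,ds$. Splitting the integral
at $s=V^{1/q}$ gives the three orders. For proportional weights, $V=1/N$ and
$\kappa(x)=\min\{1,\sqrt{Vx}\}$. Theorem \ref{thm:lower}(ii) with
$d(\gamma+s)=\lfloor As^{-q}\rfloor$ then gives a remainder of at least
\[
\frac1{128}\int_0^{A^{1/q}}\min\big\{1,\sqrt{AV/2}\;s^{-q/2}\big\}\,ds,
\]
which has the same order. \done

{\it Proof of Theorem \ref{thm:conv}.} If $\xi>\gamma_*$, choose
$\gamma\in(\gamma_*,\xi)$. Then $\fat(\gamma)<\infty$, and Theorem \ref{thm:rate}(i)
applies with $\eta=\xi-\gamma$ and any $\epsilon$ once $V$ is small enough.

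If $\xi<t<\gamma_*$, then $\fat(t)=\infty$. For every $d\ge2$, Theorem
\ref{thm:lower}(i) provides identical domains, so that $\Delta=0$, with
$\E G\ge t(1-N/d)$. Since $G\le B$, we have $\Pr\{G>\xi\}\ge(\E G-\xi)/B$. Let
$d\to\infty$ and then $t\uparrow\gamma_*$. \done

\end{document}
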